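# On mutual information estimation for mixed pairs with an arbitrarily small bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which function should replace the logarithm in the leave-one-out kernel estimator of the mutual information between a discrete and a continuous random variable. For a class of positive kernels we give an explicit function which is exactly unbiased on Poisson samples of every intensity. The resulting estimator is consistent, and asymptotically normal about its mean, for every bandwidth tending to zero. This holds in every dimension and needs only logarithmic moments. For regular densities the central limit theorem can be centered at the true value in dimensions up to five. In dimensions up to three this needs no lower bound on the bandwidth.

## 1 Introduction

Let $X$ take the values $0,\dots,m$ with probabilities $p_i>0$, and let $Y\in\mathbb R^d$ have density $f_i$ given $X=i$. Then $(X,Y)$ is called a mixed pair, and $Y$ has density $f=\sum_i p_if_i$. The entropies of the components are $H(X)=-\sum_i p_i\log p_i$ and $H(Y)=-\int f\log f$. Their mutual information is
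$$I=H(Y)-\sum_i p_iH(Y\mid X=i)=H(X)-H(X\mid Y)=E\log\frac{f_X(Y)}{f(Y)}.$$
Given an i.i.d. sample $Z_k=(X_k,Y_k)$, $1\le k\le N$, an oracle who knew the densities would use the sample mean $\bar I$ of $\log(f_{X_k}(Y_k)/f(Y_k))$. We write $\sigma_0^2$ for the variance of one term.

In [2], Beknazaryan, Dang and Sang replace the densities by leave-one-out kernel estimates with bandwidth $h$. They give a central limit theorem with variance $\sigma_0^2$ for the resulting estimator $\hat I$. It assumes a heavy-tailed kernel, $h=o(N^{-1/8})$, $d\le3$, and tails $|y|^{-\alpha_i}$ with exponents above $7/3$, $6$ and $15$ for $d=1,2,3$. The choice of $h$ is left open.

Where few observations lie within distance $h$, the kernel sum is noisy and its logarithm is biased. This happens in the tails, and it happens everywhere if $h$ is small. Our question is: *is there a function of the kernel sum which has no such bias, however few observations there are?*

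We show that there is, and call it the kernel logarithm. Using it in $\hat I$, with no other change, gives an estimator $\tilde I$ with the following properties.

1. For every $d$ and every $h\to0$, $\tilde I$ is consistent and asymptotically normal about its mean. The densities may be unbounded and discontinuous. The limiting variance is $\sigma_0^2$ whenever $Nh^d\to\infty$ (Theorem 2.2).
2. For smooth densities and $d\le3$, the centering can be $I$ for every $h=o(N^{-1/8})$. For $d=4,5$ it can be $I$ on a nonempty range of bandwidths. The normal kernel is allowed (Theorem 2.3).
3. For $d\le4$, every integrable tail exponent $\alpha_i>d$ is allowed. For $d=5$, $\alpha_i>9$ suffices (Section 3).

A correction is needed. With the Student kernel $t_\nu$ used in [2] and $Nh^d\to0$, we prove that $\hat I\to I-(\nu/d)H(X\mid Y)$ (Theorem 3.1).

Kernel entropy estimators were studied by Joe [9] and by Hall and Morton [8]. The closest predecessor of our approach is Paninski and Yajima [14], who obtained a consistent one-dimensional kernel estimator with width as small as order $1/N$. Gao, Oh and Viswanath [6, Section 6] observed that a global bandwidth of order $N^{-1/d}$ leaves a bias which depends on the unknown density and cannot be subtracted. They therefore used nearest-neighbor bandwidths. The kernel logarithm removes this bias with a global bandwidth.

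For mixed pairs, Moon, Sricharan and Hero [13] reached the parametric rate by combining several bandwidths, for densities bounded away from zero on a bounded support. For the nearest-neighbor estimator [10] and its weighted versions, central limit theorems are due to Delattre and Fournier [4] and Berrett, Samworth and Yuan [3]. Their results are centered at the true value in all dimensions, which ours are not. They require bounded densities, smoothness above $d/2$ and, for polynomial tails, exponents above $2d$.

We borrow three ideas. Taking the logarithm of an exponentially distributed quantity comes from [10]. Maximal functions are used as in Devroye and Györfi [5]. The martingale analysis of the effect of adding one point follows Penrose and Yukich [15].

## 2 Main results

Throughout, $\gamma$ is Euler's constant, $\kappa$ is the volume of the unit ball, and $\xi$ is a standard exponential variable independent of everything else. Constants $C$ do not depend on the sample size or on $h\in(0,1]$.

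**Definition 2.1** (Admissible kernel). A kernel $K$ is admissible with index $\nu>0$ if it is a continuous, strictly positive probability density on $\mathbb R^d$, is a nonincreasing function of $|x|$, and satisfies
$$K(r')\le CK(r)(r/r')^{s}\quad\text{for } r'\ge r\ge1,\qquad s=d+\nu.\tag{1}$$
Here $K(r)$ is the value at radius $r$.

The Student density $t_\nu$ has index $\nu$, and the normal density has every index. From now on $K$ is admissible.

**Definition 2.2** (Kernel logarithm). For $t\ge0$ and $z>0$ put
$$\psi(t)=\int_{\mathbb R^d}\big(1-e^{-tK(x)}\big)dx,\qquad L(z)=-\gamma-\int_0^\infty e^{-u}\log\psi(u/z)\,du.\tag{2}$$

**Theorem 2.1.** *Let $\Pi$ be a Poisson process on $\mathbb R^d$ with constant intensity $\lambda$. For every $\lambda>0$,*
$$E\,L\Big(\sum_{x\in\Pi}K(x)\Big)=\log\lambda.\tag{3}$$
*Moreover,*
$$0<zL'(z)\le1,\qquad L(z)\ge\log z,\qquad |L(K(r))+d\log(1+r)|\le C.\tag{4}$$
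*As $z\to\infty$, $zL'(z)\to1$ and $L(z)-\log z\to0$.*

**Proof.** The function $\psi$ is a concave increasing bijection of $[0,\infty)$ with $\psi'(0)=1$. Let $S=\sum_{x\in\Pi}K(x)$. Campbell's formula gives $Ee^{-tS}=e^{-\lambda\psi(t)}$. Hence, for $a\ge0$,
$$P\{\psi(\xi/(S+a))>u\}=e^{-\lambda u}e^{-a\psi^{-1}(u)}.\tag{5}$$
Thus $\psi(\xi/S)$ is exponential with rate $\lambda$, and its logarithm has mean $-\gamma-\log\lambda$. This is (3).

By concavity, $t\psi'(t)/\psi(t)$ lies in $(0,1]$ and tends to $1$ as $t\to0$. Its mean at $t=\xi/z$ is $zL'(z)$. Also $L(z)-\log z=-E\log\{\psi(\xi/z)/(\xi/z)\}$, which decreases to $0$.

The same bound on $t\psi'/\psi$ gives $|\log\psi(u/z)-\log\psi(1/z)|\le|\log u|$, so $|L(z)+\log\psi(1/z)|\le C$. For $r\ge1$, (1) yields
$$(1-e^{-1})\kappa r^d\le\psi(1/K(r))\le\kappa r^d+\int_{|x|>r}\frac{K(x)}{K(r)}dx\le Cr^d.$$
This proves the last bound in (4), which is trivial for $r\le1$. ∎

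Unbounded support is essential. If $K$ has compact support, the mean of any function of $S$ is a power series in $\lambda$, so it cannot equal $\log\lambda$. For the uniform kernel on a ball of unit volume, (2) is the digamma function at $z+1$. This is the correction for counts used by Grassberger [7].

For a finite set $\mathcal Y\subset\mathbb R^d$ with $|\mathcal Y|\ge2$, let
$$F(\mathcal Y)=\sum_{y\in\mathcal Y}\Big\{L\Big(\sum_{x\in\mathcal Y\setminus\{y\}}K\big(\tfrac{x-y}{h}\big)\Big)-\log\big((|\mathcal Y|-1)h^d\big)\Big\},$$
and let $F=0$ on smaller sets. With $\mathcal Y=\{Y_1,\dots,Y_N\}$, $\mathcal Y_i=\{Y_k:X_k=i\}$ and $N_i=|\mathcal Y_i|$, our estimator is
$$\tilde I=\frac1N\Big\{\sum_{i=0}^mF(\mathcal Y_i)-F(\mathcal Y)\Big\}.\tag{6}$$
Writing $\log$ in place of $L$ gives the estimator $\hat I$ of [2].

We use the moment condition
$$E|\log f(Y)|^q+E\log^q(1+|Y|)<\infty.\tag{$M_q$}$$
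It passes from $f$ to each $f_i$, because $p_if_i\le f$ and $E[f(Y)/f_i(Y)\mid X=i]\le1$.

We first study the effect of adding a point $Y\sim f$ to a configuration. In the *sampling model*, the configuration consists of $n$ further independent points with density $f$. In the *Poisson model*, given $Y$, it is a Poisson process with constant intensity $nf(Y)$, and $n$ need not be an integer.

List the points as $x_1,x_2,\dots$ in order of their distances $R_1<R_2<\cdots$ from $Y$. Put
$$K_j=K(R_j/h),\qquad S=\sum_jK_j,\qquad S_j=\sum_{l\ne j}K\big(\tfrac{x_l-x_j}h\big),\qquad \ell=h+n^{-1/d},$$
$$T=L(S)-\log(nh^d),\qquad\delta_j=L(S_j+K_j)-L(S_j),\qquad\Delta=T+\sum_j\delta_j-1.$$
In the sampling model with $n\ge2$, adding $Y$ changes $F$ by $\Delta+O(1/n)$.

Let $\Lambda=\sup_j|\log(nR_j^d/j)|$. The supremum is over $j\le\lceil n/2\rceil$ in the sampling model and over all $j$ in the Poisson model.

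**Lemma 2.1.** *Assume $(M_q)$ with $q\ge1$. In both models $\Lambda^q$ is uniformly integrable over $n\ge1$, and*
$$|T|\le C+\Lambda,\qquad \omega(r):=S^{-1}\sum_{R_j>r}K_j\le Ce^{C\Lambda}(\ell/r)^\nu.\tag{7}$$

**Proof.** Let $\Gamma_j$ be the partial sums of independent standard exponential variables. By Chernoff's bound, $\sup_j|\log(\Gamma_j/j)|$ has all moments. In the Poisson model, given $Y$, the sequence $\kappa nf(Y)R_j^d$ is distributed as $\Gamma_j$. This gives uniform integrability.

In the sampling model let $\mu$ be the law of $Y$. The sequence $\mu(B(Y,R_j))$ is distributed as $\Gamma_j/\Gamma_{n+1}$, so it remains to compare it with $R_j^d$. We use the maximal inequality [11, Theorem 2.19]: for Radon measures $\mu_1,\mu_2$,
$$\mu_1\Big\{y:\sup_r\frac{\mu_2(B(y,r))}{\mu_1(B(y,r))}>t\Big\}\le \frac{C\mu_2(\mathbb R^d)}t.$$
Let $f^*$ be this supremum when $\mu_1$ is Lebesgue measure and $\mu_2=\mu$. Let $g^*$ be the supremum when $\mu_1=\mu$ and $\mu_2$ has density $(1+|x|)^{-d-1}$. Then
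$$\frac{(1+|y|+r)^{-d-1}}{g^*(y)}\le\frac{\mu(B(y,r))}{\kappa r^d}\le f^*(y).$$
We have $P(g^*(Y)>t)\le C/t$ and $P(f^*(Y)>t)\le P(f(Y)>\sqrt t)+C/\sqrt t$. So the positive parts of $\log g^*(Y)$ and $\log f^*(Y)$ are in $L^q$.

For $j\le\lceil n/2\rceil$, at least half of the points are at distance $R_j$ or more from $Y$. Hence
$$\log(1+R_j)\le\log(1+|Y|)+\frac2n\sum_l\log(1+|x_l|).$$
The $q$th power of the right side is uniformly integrable. This proves the first claim.

Let $V(r)=\#\{j:R_j\le r\}$ and $R=\max(h,R_1)$. The definition of $\Lambda$ gives
$$V(r)\le2e^\Lambda nr^d,\qquad\sum_{R_j>r}R_j^{-s}\le Ce^\Lambda nr^{-\nu},\qquad V(R)\ge\tfrac14e^{-\Lambda}nR^d.\tag{8}$$
For the last bound with $R=h$, use $V(h)\ge\max(1,\lfloor e^{-\Lambda}nh^d/2\rfloor)$. By (1) and (8),
$$\tfrac14e^{-\Lambda}\le\frac{S}{nR^dK(R/h)}\le Ce^\Lambda,\qquad \frac{\sum_{R_j>r}K_j}{nR^dK(R/h)}\le Ce^\Lambda(R/r)^\nu\quad(r\ge R).$$
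Since $R\le e^\Lambda\ell$ and $\omega\le1$, the bound on $\omega$ follows.

As $e^\Lambda nR^d\ge1$, (4) gives $L(S)\le L(K(R/h))+\log(Ce^\Lambda nR^d)$, and so $T\le C+\Lambda$. For the lower bound, use $L(S)\ge\log S$ if $R=h$, and $L(S)\ge L(K(R_1/h))$ with (4) otherwise. ∎

For $a\le b$, define $\Delta^{a,b}$ like $\Delta$, but delete all points outside $B(Y,b)$ and sum $\delta_j$ only over $R_j\le a$. Set $\Delta^{a,b}=0$ if fewer than two points remain.

**Lemma 2.2.** *Assume $(M_q)$ with $q=1$ or $2$, and let $n\ge3$. The following hold in both models.*

*(i) $|\Delta|^q$ is uniformly integrable over $n$ and $h$.*

*(ii) If $h\to0$ and $nh^d\to\infty$, then $T$ and $\Delta$ tend to $\log f(Y)$ in probability.*

*(iii) Given $c_0,\epsilon>0$, there is $A$, and for each $A'\ge A$ there is $B$, such that $P(|\Delta-\Delta^{a,b}|>\epsilon)<\epsilon$ whenever $nh^d\le c_0$, $A\le an^{1/d}\le A'$ and $bn^{1/d}\ge B$.*

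**Proof.** (i) Put $w_j=K_j/(S_j+K_j)$. If $w_j\le1/2$, then (4) gives $\delta_j\le-\log(1-w_j)\le2w_j$. If $w_j>1/2$ and $j\ge2$, then $|x_j-x_1|\le2R_j$ gives $\delta_j\le L(2K_j)-L(K(2R_j/h))\le C$. For $j=1$, use $|x_1-x_2|\le2R_2$ instead. Thus
$$0\le\delta_j\le Cw_j\quad(j\ge2),\qquad0\le\delta_1\le C+2\Lambda.$$

The sum of $w_j$ over any shell $r<R_j\le2r$ is at most $C$. Indeed, split the shell into boundedly many sets of diameter at most $r$. If one of them contains $k$ points, each of these has $S_j\ge(k-1)K_j$, and so $w_j\le1/k$. The sum over $R_j\le h$ is also bounded, since there $S_j\ge(V(h)-1)K(2)$ and $K_j\le K(0)$.

Put $Q_i=\sum_{R_j>2^i\ell}w_j$. Since $\ell\le2e^\Lambda R$, counting shells gives
$$|\Delta|\le C(1+i+\Lambda+Q_i)\qquad(i\ge0).\tag{9}$$
Exchanging the roles of $Y$ and another point gives $EQ_i=E\omega(2^i\ell)$. In the Poisson model this follows from Mecke's formula and stationarity.

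Since $0\le Q_l-Q_{l+1}\le C$, we have $Q_i^2=\sum_{l\ge i}(Q_l^2-Q_{l+1}^2)\le C\sum_{l\ge i}Q_l$. By (7),
$$EQ_i^2\le CE\sum_{l\ge i}\min(1,Ce^{C\Lambda}2^{-l\nu}).$$
The sum is at most $C(1+\Lambda)$, and it tends to zero as $i\to\infty$, uniformly for bounded $\Lambda$. By Lemma 2.1, $\sup_{n,h}EQ_i^2\to0$. With (9) this proves (i). It also shows that
$$\sum_{R_j>A\ell}\delta_j\to0\ \text{ in probability as }A\to\infty,\text{ uniformly in }n,h.\tag{10}$$

(ii) Condition on $Y=y$, a Lebesgue point with $f(y)>0$. Give mass $(nh^d)^{-1}$ to each point $(x_j-y)/h$. By computing means and variances, this measure converges vaguely in probability to $f(y)\,dx$.

Consider the integral of $K(\cdot-u)$ against it, for $|u|\le A$. By (8), the part outside radius $B\ge2A+2$ is at most $Ce^\Lambda B^{-\nu}$. Since $K$ is uniformly continuous, the integral tends to $f(y)$ uniformly in $|u|\le A$.

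Hence $S/(nh^d)$ and all $S_j/(nh^d)$ with $R_j\le Ah$ tend to $f(y)$ uniformly. By Theorem 2.1, $T\to\log f(y)$ and $\sum_{R_j\le Ah}\delta_j\to\int_{|u|\le A}K$. Now use (10), noting that $\ell\sim h$.

(iii) Here $\ell\le Cn^{-1/d}$, so (10) handles the terms with $R_j>a$. Let $r=h+2\max(a,R_2)$ and suppose $b\ge2r$. After the deletion, $S$ and each $S_j$ with $R_j\le a$ are still at least $K(r/h)$. Each has lost at most
$$\sum_{R_l>b}K(R_l/(2h))\le CK(r/h)\,e^\Lambda(n^{1/d}r)^s(n^{1/d}b)^{-\nu}.$$
By (4), each of the $2V(a)+1$ relevant values of $L$ changes by at most $Ce^\Lambda(n^{1/d}r)^sB^{-\nu}$. The variables $\Lambda$, $V(a)$ and $n^{1/d}r$ are tight, so a large $B$ suffices. ∎

The mean is handled by an exact formula. In the sampling model, let $e_n=E[\log f(Y)-T]$ and $U=nh^df(Y)\psi(\xi/S)$. For $v>0$ define
$$P_v(z)=v^{-1}\big\{1-e^{-\psi^{-1}(v/h^d)K(z/h)}\big\},\qquad P_0(z)=h^{-d}K(z/h),\qquad\ell_v=h+v^{1/d}.$$
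Each $P_v$ is a radially nonincreasing probability density. By (2) and independence,
$$e_n=E\log U+\gamma,\qquad P(U>t\mid Y=y)=\{1-v(P_v*f)(y)\}^n,\quad v=\frac t{nf(y)}.\tag{11}$$
Also $|\log U|\le C+|\log f(Y)|+|T|+|\log\xi|$. So $|\log U|^q$ is uniformly integrable under $(M_q)$.

**Lemma 2.3.** *For $v\ge0$ and $0\le a<\nu$,*
$$P_v(z)\le C\ell_v^\nu|z|^{-s},\qquad\int|z|^aP_v\le C\ell_v^a,\qquad\int|z|^a|P_v-P_0|\le Cv\ell_v^{a-d}.$$

**Proof.** By scaling, take $h=1$. The case $v=0$ follows from (1). For $v>0$ let $t=\psi^{-1}(v)$ and $r=1+(2v/\kappa)^{1/d}$.

Monotonicity gives $P_v(z)\le1/(\kappa|z|^d)$, which proves the first bound for $|z|\le r$. It also gives $vP_v(r)\le1/2$, whence $tK(r)\le2vP_v(r)$. For $|z|\ge r$ we then get $P_v(z)\le tK(z)/v\le Cr^{-d}(r/|z|)^s$.

The second bound follows by integration, and it implies the third when $v\ge1$. For $v\le1$, write $P_v/P_0$ as the quotient of $(1-e^{-tK})/(tK)$ and $\psi(t)/t$. Both lie in $[(1+tK(0))^{-1},1]$. So $|P_v/P_0-1|\le tK(0)\le Cv$. ∎

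We now describe the variance. Fix $c>0$. Given $Z=(X,Y)$, let $\Pi$ be a Poisson process of intensity $cf(Y)$. Let $\Pi'$ retain each point independently with probability $p_Xf_X(Y)/f(Y)$. Give the points independent uniform times in $[0,1]$. Let $\mathcal G_t$ be generated by $Z$ and the points of $\Pi$ and $\Pi'$ up to time $t$. With $S_x=\sum_{x'\in\Pi\setminus\{x\}}K(x'-x)$, put
$$D(\Pi)=L\Big(\sum_{x\in\Pi}K(x)\Big)+\sum_{x\in\Pi}\{L(S_x+K(x))-L(S_x)\},$$
$$\Theta=D(\Pi')-D(\Pi)-\log p_X,\qquad\sigma^2(c)=\int_0^1\operatorname{var}E[\Theta\mid\mathcal G_t]\,dt.$$

**Theorem 2.2.** *Let $d\ge1$ and let $h=h_N$ be any positive sequence tending to zero.*

*(a) Under $(M_1)$, $E|\tilde I-I|\to0$.*

*(b) Under $(M_2)$, $\sigma_0^2\le\sigma^2(c)\le C$ for all $c>0$, and $\sigma^2(c)\to\sigma_0^2$ as $c\to\infty$. If $X$ and $Y$ are dependent, then*
$$\sqrt N(\tilde I-E\tilde I)/\sigma(Nh^d)\to N(0,1).\tag{12}$$
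*If $Nh^d\to\infty$, then $\tilde I-E\tilde I=\bar I-I+o_P(N^{-1/2})$.*

**Proof.** (a) The density $P_v$ is a mixture of uniform densities on centered balls. By Lemma 2.3, their radii tend to zero in probability as $\ell_v\to0$. Hence $(P_v*f)(y)\to f(y)$ at every Lebesgue point. By (11), $U$ converges in law to $\xi$, and so $e_n\to0$.

Write $e_n^{(i)}$ for the same quantity with density $f_i$. Conditioning on the labels gives
$$E\tilde I-I=e_{N-1}-\sum_iE\big[\tfrac{N_i}Ne^{(i)}_{N_i-1};\,N_i\ge Np_i/2\big]+O(N^{-1}),\tag{13}$$
because the $e_n^{(i)}$ are bounded and $P(N_i<Np_i/2)$ is exponentially small. Thus $E\tilde I\to I$.

Let $\Theta_k$ be the change in the braces of (6) when $Z_k$ is added to the other observations. With $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$,
$$N(\tilde I-E\tilde I)=\sum_kd_k,\qquad d_k=E[\Theta_k\mid\mathcal F_k]-E[\Theta_k\mid\mathcal F_{k-1}].$$
Let $n'$ be the number of other observations with label $X_k$. If $n'\ge3$, then $\Theta_k=\Delta'-\Delta+O(1/n')$. Here $\Delta$ belongs to the sampling model $(f,N-1)$ and, given the labels, $\Delta'$ belongs to $(f_{X_k},n')$. If $n'\le2$, the change in $F(\mathcal Y_{X_k})$ involves at most five variables of type $T$.

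By Lemmas 2.1 and 2.2, $|\Theta_k|^q$ and $|d_k|^q$ are therefore uniformly integrable under $(M_q)$, $q=1,2$. Truncating $\Theta_k$ at level $M$ and using orthogonality gives
$$E|\tilde I-E\tilde I|\le2MN^{-1/2}+2E[|\Theta_1|;|\Theta_1|>M].$$
This proves (a).

(b) For a Poisson process of intensity $\lambda$, Mecke's formula and (5) show that the second sum in $D$ has mean
$$\lambda\int_{\mathbb R^d}\int_0^\infty e^{-\lambda u}\big(1-e^{-K(x)\psi^{-1}(u)}\big)\frac{du}u\,dx=\lambda\int_0^\infty e^{-\lambda u}du=1.$$
With (3) this gives $E[\Theta\mid Z]=\log(f_X(Y)/f(Y))$, so $\sigma^2(c)\ge\sigma_0^2$. For a dependent pair, $\sigma_0^2>0$ by [2, Theorem 2.1].

After rescaling space by $h$, $\Theta$ is the difference $\Delta'-\Delta$ for the Poisson models $(f_X,Np_X)$ and $(f,N)$, where $Nh^d=c$. The other claims about $\sigma^2(c)$ follow from Lemma 2.2(i) and (ii).

If $Nh^d\to\infty$, the same lemma gives $\Theta_k-\log(f_{X_k}(Y_k)/f(Y_k))\to0$ in $L^2$. Orthogonality of martingale differences gives the last assertion of the theorem, and hence (12).

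By passing to subsequences, it remains to treat bounded $c=Nh^d$ with $\sigma^2(c)$ convergent. Fix $\epsilon>0$ and construct a bounded local approximation $\phi_k$ of $\Theta_k$ as follows:

- replace $\Delta'$ and $\Delta$ by their local versions, with $a=AN^{-1/d}$ and $b=BN^{-1/d}$;
- in the normalizing logarithms, replace $n'$ and $N-1$ by $Np_{X_k}$ and $N$;
- truncate the difference at $\pm M$.

Then $\phi_k$ is a function of $Z_k$ and the labelled observations in $B(Y_k,b)$. Let $\phi$ be the same function of the Poisson configuration. By Lemma 2.2(i) and (iii), we can fix $M,A,B$ so that, for large $N$,
$$\|\Theta_k-\phi_k\|_2\le\epsilon,\qquad\|\Theta-\phi\|_2\le\epsilon.\tag{14}$$

Give $Z_j$ a uniform time in $((j-1)/N,j/N]$. Fix distinct Lebesgue points $y_1,y_2$ of all the $f_i$, and let $W=B(y_1,b)\cup B(y_2,b)$. The balls are disjoint for large $N$. Consider the labelled and timed observations in $W$, with at most two indices omitted. Compare them with a Poisson process in which label $i$ has intensity $Np_if_i(y_l)$ on $B(y_l,b)\times[0,1]$. Poissonizing each observation separately, and then changing the intensity, bounds the total variation distance by
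$$N\mu(W)^2+2\mu(W)+N\sum_{i,l}p_i\int_{B(y_l,b)}|f_i(x)-f_i(y_l)|\,dx\to0.\tag{15}$$
The Poisson process is independent on the two balls.

Put $g_k=E[\phi_k\mid\mathcal F_k]$, and let $k\ne l$. Condition on $Z_k,Z_l$. Apply (15) first to the later observations, which are integrated out in $g_k$ and $g_l$, and then to the earlier ones. By dominated convergence, $(g_k,g_l)$ can be coupled with two independent variables distributed as $E[\phi\mid\mathcal G_t]$ and $E[\phi\mid\mathcal G_{t'}]$, with $L^2$ error tending to zero. This is uniform in $k\ne l$ and in $t,t'$ from the time intervals of $k,l$.

The same argument applies to $(g_k,g_k')$, where $g_k'$ uses an independent copy of $Z_k$. Hence $\operatorname{var}E[g_k\mid\mathcal F_{k-1}]=\operatorname{cov}(g_k,g_k')\to0$ uniformly in $k$. The $g_k$ are bounded, so Chebyshev's inequality gives
$$\frac1N\sum_k\big(g_k-E[g_k\mid\mathcal F_{k-1}]\big)^2-\int_0^1\operatorname{var}E[\phi\mid\mathcal G_t]\,dt\to0\quad\text{in }L^1.$$
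Using (14) and letting $\epsilon\to0$, we obtain $N^{-1}\sum_kd_k^2-\sigma^2(c)\to0$ in $L^1$. Uniform integrability gives $N^{-1}E\max_kd_k^2\to0$. These two conditions imply (12) by the martingale central limit theorem [12, Theorem 2.3]. ∎

To center at $I$ we need smoothness. We measure it relative to the size of the density.

**Definition 2.3** (Regular density). Let $0<\beta\le2$. A density $f$ is $\beta$-regular if there are a measurable radius $\rho(y)>0$ and a bounded vector field $G(y)$ with the following two properties.

First, whenever $f(y)>0$ and $|u|\le1$,
$$\frac12\le\frac{f(y+\rho(y)u)}{f(y)}\le2,\qquad\Big|\frac{f(y+\rho(y)u)}{f(y)}-1-G(y)\cdot u\Big|\le C|u|^\beta.\tag{16}$$
Second, with $\pi=f\rho^d$, we have $(M_q)$ and $E\rho(Y)^{-q}<\infty$ for all $q\ge1$, and $E\pi(Y)^{-\theta}<\infty$ for all $0<\theta<1$.

A $\beta$-regular density is also regular of every smaller order. Note that $\pi\le2/\kappa$.

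**Theorem 2.3.** *Let $f,f_0,\dots,f_m$ be $\beta$-regular, $\nu>\max(2,d,2\beta)$ and $h=o(N^{-1/(4\beta)})$. Assume one of the following.*

*(a) $d\le3$ and $\beta>d/4$.*

*(b) $d\in\{4,5\}$ and $\beta=2$. For some $\vartheta\in[2/d,1]$, each of the densities satisfies $E[\rho(Y)^{-2}f(Y)^{-\vartheta}]<\infty$, and $h^2(Nh^d)^{-\vartheta}=o(N^{-1/2})$.*

*Then $E\tilde I-I=o(N^{-1/2})$. Consequently, if $X$ and $Y$ are dependent,*
$$\sqrt N(\tilde I-I)/\sigma(Nh^d)\to N(0,1).\tag{17}$$

**Proof.** By (13), it suffices to show $e_n=o(n^{-1/2})$ for one density, uniformly for $n$ of order $N$. Put $\beta_1=\min(\beta,1)$, $\tau=4\log n$ and
$$\varepsilon(y)=\frac h{\rho(y)}+(n\pi(y))^{-1/d},\qquad\zeta=\frac{\varepsilon^\nu}\pi,\qquad\eta=\frac1n+E\min\{1,(1+\tau)^\nu\zeta(Y)\}.$$
With $v=t/(nf(y))$ we have $\ell_v/\rho\le(1+t)\varepsilon$. Define
$$r_t(y)=\int\Big(\frac{f(x)}{f(y)}-1\Big)P_v(x-y)\,dx.$$
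On $|x-y|\le\rho(y)$, the linear term in (16) integrates to zero. By Lemma 2.3, this region contributes at most $C((1+t)\varepsilon)^\beta$. The integral of the absolute value over the complement is at most $C(1+t)^\nu\zeta$.

For a small constant $c_1$, it follows that $|r_t|\le1/2$ for $t\le\tau$ on the set $\mathcal A=\{(1+\tau)^\nu\zeta\le c_1\}$. Both $P(Y\notin\mathcal A)$ and $P(U>\tau)$ are $O(\eta)$. All moments of $\log U$ are bounded. So Hölder's inequality gives, for each $0<\theta<1$,
$$e_n=E[\log\min(U,\tau)+\gamma;\,Y\in\mathcal A]+O(\eta^\theta).$$
Given $Y=y$, the mean of $\log\min(U,\tau)+\gamma$ is $\int_0^\tau\{P(U>t\mid y)-e^{-t}\}\,dt/t+O(e^{-\tau})$. On $\mathcal A$, (11) gives
$$P(U>t\mid y)-e^{-t}=-te^{-t}r_t+O\big(t^2e^{-t/2}(r_t^2+n^{-1})\big).$$
Therefore
$$e_n=-E\Big[\int_0^\tau e^{-t}r_t(Y)\,dt;\,Y\in\mathcal A\Big]+O\big(E\min(1,\varepsilon^{2\beta})+\eta^\theta\big).\tag{18}$$

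We next show that the linear term is in fact of second order. Let $\mathcal S$ be the symmetric set of pairs with $f(x)f(y)>0$ and $|x-y|\le\max(\rho(x),\rho(y))$. On $\mathcal S$ we have $1/2\le f(x)/f(y)\le2$. Restricting the integral defining $r_t$ to $\mathcal S$ changes it by at most $C(1+t)^\nu\zeta$, and makes it bounded by $1$. So the first expectation in (18) is $J+O(\eta)$, where
$$J=\int_0^\infty\!\!\iint_{\mathcal S}(f(x)-f(y))\,\varphi_v(f(y))\,P_v(x-y)\,dx\,dy\,dv,\qquad\varphi_v(a)=nae^{-nva}.$$
This integral converges absolutely. It vanishes if $P_v$ is replaced by $P_0$, because $\int_0^\infty\varphi_v(a)\,dv=1$ and the remaining integrand is antisymmetric. Subtracting that zero and exchanging $x$ and $y$ gives
$$J=-\frac12\int_0^\infty\!\!\iint_{\mathcal S}(f(x)-f(y))\{\varphi_v(f(x))-\varphi_v(f(y))\}(P_v-P_0)(x-y)\,dx\,dy\,dv.$$

By symmetry it suffices to bound the part with $|x-y|\le\rho(y)$. There $|\varphi_v'|\le Cne^{-t/4}$ between $f(x)$ and $f(y)$. By (16),
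$$|J|\le CE\int_0^\infty e^{-t/4}\int_{|z|\le\rho}(|z|/\rho)^{2\beta_1}|P_v-P_0|(z)\,dz\,dt.$$
The inner integral is at most $2$. It is also bounded by Lemma 2.3, in which $v/\ell_v^d\le(1+t)/(1+nh^df)$. We arrive at
$$|e_n|\le CE\min\Big\{1,\ \varepsilon^{2\beta}+\frac{\varepsilon^{2\beta_1}}{1+nh^df}\Big\}+C\eta^\theta.\tag{19}$$

It remains to estimate the three terms. We have $\zeta\le Ch^\nu\rho^{-\nu}\pi^{-1}+Cn^{-\nu/d}\pi^{-s/d}$. Raise these two terms to the powers $\theta$ and $\theta d/s$, and use Hölder's inequality for the first. This gives
$$\eta\le C(\log n)^\nu(h^{\theta\nu}+n^{-\theta\nu/s}).$$
Since $\nu>2\beta$ and $\nu/s>1/2$, we get $\eta^\theta=o(n^{-1/2})$ for $\theta$ close to $1$.

Regularity also gives $E\min\{1,(n\pi)^{-a}\}=o(n^{-1/2})$ for every $a>1/2$. In both cases $2\beta/d>1/2$. Hence $E\min(1,\varepsilon^{2\beta})\le Ch^{2\beta}+o(n^{-1/2})=o(n^{-1/2})$.

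For the fraction in (19) we may now assume $\varepsilon\le1$. In case (a), use $1+nh^df\ge2^{-d}n\pi\varepsilon^d$ and $\varepsilon\ge(n\pi)^{-1/d}$. The fraction is at most $C(n\pi)^{-\min(1,2\beta_1/d)}$, and this exponent exceeds $1/2$. In case (b), put $x=nh^df$. The fraction equals
$$\frac{h^2}{\rho^2}\,\frac{(1+x^{-1/d})^2}{1+x}\le\frac{4h^2}{\rho^2}\,x^{-\vartheta},$$
whose mean is $o(n^{-1/2})$ by assumption. ∎

When $Nh^d\to\infty$, Lemmas 2.1 and 2.2(ii) show that the contribution of $Z_k$ to the sums in (6) converges in $L^2$ to $\log(f_{X_k}(Y_k)/f(Y_k))$. The sample variance of these contributions is thus consistent for $\sigma_0^2$, and (17) yields confidence intervals.

## 3 Examples

In this section we apply the results to the densities and the kernel considered in [2]. We report no simulations.

Suppose first that $f_i\asymp(1+|y|)^{-\alpha_i}$, and that its derivatives of order $j=1,2$ are $O((1+|y|)^{-\alpha_i-j})$. This covers all Student densities. The mixture $f$ has the same properties, with $\alpha=\min_i\alpha_i$.

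Take $\rho=c(1+|y|)$ with $c$ small. Then $\pi\asymp(1+|y|)^{d-\alpha}$, so the densities are $2$-regular for every $\alpha>d$. The expectation in Theorem 2.3(b) is finite when $\vartheta<1-(d-2)/\alpha$. With the normal kernel, (17) therefore holds under the following conditions.

| $d$ | Tail condition in [2] | Tail condition for $\tilde I$ | Bandwidths for $\tilde I$ |
|---|---|---|---|
| 1 | $\alpha>7/3$ | $\alpha>1$ | all $h=o(N^{-1/8})$ |
| 2 | $\alpha>6$ | $\alpha>2$ | all $h=o(N^{-1/8})$ |
| 3 | $\alpha>15$ | $\alpha>3$ | all $h=o(N^{-1/8})$ |
| 4 | not covered | $\alpha>4$ | $h=o(N^{-1/8})$ and $Nh^4\to\infty$ |
| 5 | not covered | $\alpha>9$ | $h=N^{-1/8-\delta}$, $\delta>0$ small |

Finite normal mixtures are $2$-regular with $\rho=c/(1+|y|)$, and every $\vartheta<1$ is allowed. For them, $h=N^{-a}$ with $1/8<a<1/6$ works when $d=5$.

The Pareto densities simulated in [2] jump at $y=1$. With $\rho=c(y-1)$ they satisfy Definition 2.3 for $\beta=1$, except for the negative moments of $\rho$. Those moments are not needed when $h=O(1/N)$, because then $\varepsilon\le C/(n\pi)$ in (19). So (17) holds for this pair too, for $\nu>2$ and every $h=O(1/N)$.

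Finally we determine what happens to the uncorrected estimator with the Student kernel. The same calculation gives an estimator with no bandwidth:
$$\tilde I_0=\frac1N\sum_{k=1}^N\bigg\{\log\frac{N-1}{N_{X_k}-1}+\frac d{d+\nu}\log\frac{\sum_{j\ne k,\,X_j=X_k}|Y_j-Y_k|^{-d-\nu}}{\sum_{j\ne k}|Y_j-Y_k|^{-d-\nu}}\bigg\}.$$
It is defined when all $N_i\ge2$, an event whose probability tends to one. The last ratio is the inverse-distance estimate of a class probability. That estimate is itself inconsistent for exponents above $d$, as shown in [1].

**Theorem 3.1.** *Let $K$ be the $t_\nu$ density and assume $(M_1)$. If $Nh^d\to0$, then*
$$\hat I\to I-\frac\nu dH(X\mid Y)\quad\text{in probability}.\tag{20}$$
*The statistic $\tilde I_0$ tends to $I$ in probability. Suppose also that $d\le3$, $\nu>\max(2,d)$, the densities are $\beta$-regular for some $\beta>d/4$, and $X,Y$ are dependent. Then $\sigma^2(0+)$ exists and $\sqrt N(\tilde I_0-I)\to N(0,\sigma^2(0+))$.*

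**Proof.** Here $K(r)r^s$ is bounded and has a positive limit. By scaling and dominated convergence, $\psi(t)t^{-d/s}$ has a positive limit as $t\to\infty$. Hence
$$L(z)=\frac ds\log z+c_K+\chi(z),$$
where $c_K$ is a constant, $\chi(z)\to0$ as $z\to0$, and $|\chi(z)|\le C+\log_+z$.

By (4), $S\le nh^de^T$. If $nh^d\to0$, Lemma 2.1 therefore gives $E|\chi(S)|\to0$. Let $\hat H_X$ be the average of the first terms in $\tilde I_0$, so that $\hat H_X\to H(X)$. Applying the expansion to the full sample and to each class gives
$$\tilde I-\hat H_X=\frac ds(\hat I-\hat H_X)+o_P(1).$$
The left side tends to $-H(X\mid Y)$ by Theorem 2.2. This proves (20).

For a fixed sample, the expansion shows that $\tilde I\to\tilde I_0$ as $h\to0$. So there are $\bar h_N>0$ such that $\tilde I-\tilde I_0=o_P(N^{-1/2})$ for every sequence $h_N\le\bar h_N$. Consistency follows from Theorem 2.2.

Under the further assumptions we may take $\beta\le1$ and apply Theorem 2.3. It gives $\sqrt N(\tilde I_0-I)/\sigma(c_N)\to N(0,1)$ for every sequence $c_N$ tending to zero fast enough. Choose one such sequence along which $\sigma$ tends to its lower limit at $0$, and another for its upper limit. Both limits are positive and finite, so they coincide. ∎

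Theorem 2.2 of [2], as printed, bounds $h$ only from above. By (20), it must be read with a lower bound on $h$ as well. For $\tilde I$ and $d\le3$ the upper bound alone is enough: a smaller bandwidth affects the limit only through the variance, which stays bounded.
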